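\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\obf}{\mathbf{o}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Sig}{\bm{\Sigma}}
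\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\ep}{\bm{\varepsilon}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\zet}{\bm{\zeta}}
\newcommand{\st}{\bm{\beta}^\star}
\newcommand{\Bhat}{\widehat{\mathbf{B}}}
\newcommand{\Bavg}{\mathfrak{B}^{\mathsf{avg}}}
\newcommand{\xnew}{\mathbf{x}_{\mathrm{new}}}
\newcommand{\ynew}{y_{\mathrm{new}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Fine-Grained Bias and Variance of Ridgeless Regression\\via Two Trace Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Sen and Adlam determined the risk of ridgeless regression with a pretrained linear representation, together with its fine-grained bias-variance decomposition. Their proof rests on an earlier risk theorem and on the anisotropic local law. We give a short proof that imports no theorem from random matrix theory and uses no resolvent. A deleted feature acts as label noise for the remaining features, and this expresses every component of the risk through two scalars. Two trace identities for an orthogonal projection then determine the scalars. The error improves from $n^{-1/7}$ to $n^{-1}$ for the bias and variance components, and to $\sqrt{\log n/n}$ for the risk. We also give a short proof of the phase transition between hard and soft feature selection.
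\end{abstract}

\section{Introduction}

A representation learned on plentiful data can help on a later task for which few samples are available. Li, Sen and Adlam \cite{LSA} study this effect in a linear model $\ybf=\X\st+\ep$ with Gaussian covariates, where the representation determines the norm that the downstream interpolator minimizes. Their main theorem \cite[Theorem 3.3]{LSA} approximates the risk, and each term of its fine-grained decomposition, by an explicit function of the representation. Their theory of optimal representations is built on these formulas.

The formulas are simple, but the proof passes through two substantial results: the ridgeless risk theorem of \cite{HMRT} and the anisotropic local law of \cite{KY}. We show that neither is needed. In suitable coordinates the covariance is a diagonal matrix $\T\in\R^{h\times h}$, and the noiseless error is governed by the orthogonal projection $\Q$ onto the kernel of the $n\times h$ design. For $n<h$ it satisfies
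\begin{equation}\label{traces}
\Tr\Q=h-n,\qquad \Tr(\Q\T\Q)=\Tr(\T\Q).
\end{equation}
The first identity gives the self-consistent equation, and the second gives the variance.

\subsection{Contributions}
\begin{enumerate}
\item We prove the main theorem of \cite{LSA} in both sample regimes, for possibly singular covariance and with no commutativity assumption. The tools are linear algebra, calculus and the moments of Gaussian and $\chi^2$ variables. The singular value bound and the concentration inequality that we use are proved in the text.
\item The same argument gives smaller errors, with explicit dependence on the noise level.
\item We derive the second theorem of \cite{LSA}, on the optimal representation, from one tangent-line inequality in place of a verification of the KKT conditions.
\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:prelim} describes the model and earlier work. Sections~\ref{sec:risk} and~\ref{sec:opt} state the two theorems, and Section~\ref{sec:proofs} proves them.

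\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}
We observe $\ybf=\X\st+\ep$. The rows of $\X\in\R^{n\times p}$ are independent $N(\bm 0,\Sig)$ vectors, and $\ep\sim N(\bm 0,\sigma^2\I_n)$ is independent of $\X$. The target at an independent test point $\xnew\sim N(\bm 0,\Sig)$ is $\ynew=\xnew^\top\st$.

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\mathbf v}_{\N}^2=\mathbf v^\top\N\mathbf v$, and $\norm{F}_{L^k}=(\E|F|^k)^{1/k}$. The Moore--Penrose inverse is $(\cdot)^+$.

\subsection{Ridgeless Regression with a Given Representation}
For a representation $\Bhat$ and weights $\lambda,\lambda_\alpha,\lambda_\beta>0$, the estimator of \cite{LSA} is the limit as $\lambda_0\downarrow0$ of the minimizer of
\[
\norm{\ybf-\X\bm\beta}^2+\lambda_0\bigl(\lambda\norm{\bm\beta-\Bhat\bm\alpha}^2+\lambda_\alpha\norm{\bm\alpha}^2+\lambda_\beta\norm{\bm\beta}^2\bigr).
\]
Minimizing the penalty over $\bm\alpha$ leaves a positive definite quadratic form $\lambda_0\bm\beta^\top\Gam\bm\beta$. This is ordinary ridge regression in the variable $\Gam^{1/2}\bm\beta$, so the limit is
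\begin{equation}\label{estimator}
\hat{\bm\beta}=\Gam^{-1/2}(\X\Gam^{-1/2})^+\ybf=\Gam^{-1}\X^\top(\X\Gam^{-1}\X^\top)^+\ybf,\qquad \hat y=\xnew^\top\hat{\bm\beta}.
\end{equation}
We treat \eqref{estimator} for every deterministic positive definite $\Gam$, so its expression in terms of $\Bhat$ plays no role.

\subsection{Related Work}
Risk formulas for ridge regression in proportional dimensions go back to \cite{Dicker,DW}, and the fine-grained decomposition is that of \cite{AP}. For general covariance there are several rigorous routes to the ridgeless risk. Hastie et al.\ \cite{HMRT} apply the local law \cite{KY} at a positive ridge and then let the ridge vanish. The proof in \cite{LSA} cites their theorem and applies the local law twice more to isolate the fine-grained bias. Bach \cite{Bach} starts from asymptotic equivalents for resolvents. Cheng and Montanari \cite{CM} add one sample at a time and pass from estimates of a resolvent functional to estimates of its derivatives. Han and Xu \cite{HX} use the convex Gaussian min-max theorem. These works also treat non-Gaussian designs, which neither \cite{LSA} nor this paper does.

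Jacot et al.\ \cite{Jacot} estimate the mean and variance of the predictor for Gaussian features, with bounds that require a positive ridge. Derezi\'nski et al.\ \cite{DLLM} work directly with $\Q$. They approximate its first moment by deleting a row, when the stable rank exceeds the sample size. Deleting a column is used in \cite{BLLT} to bound the variance up to constants.

The closest work is the derivation of Simon et al.\ \cite{Simon}, which its authors describe as nonrigorous. Three ideas below come from it: the mean of the projection is diagonal, its entries can be found by removing one feature, and its trace fixes the remaining constant. They obtain second moments by differentiating the approximate first moment in the eigenvalues. We instead read both moments from the same exact formula for a column of $\Q$, and close the system with the second identity in \eqref{traces}. No approximation is differentiated. Moreover, the concentration bound needed for the risk also controls the fluctuations that arise when a feature is removed.

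The auxiliary tools are classical. Sharper forms of Lemma~\ref{lem:inverse} appear in \cite{CD,HMT}, and the Gaussian test vector in its proof is a device from \cite{SST}. Lemma~\ref{lem:conc} combines the derivative of the pseudo-inverse \cite{GP} with the rotation argument of Maurey and Pisier \cite{Pisier}. For Theorem~\ref{thm:opt} we keep the change of variables of \cite{LSA} and use standard water-filling \cite[Section 5.5.3]{BV}. Optimal weighted penalties were studied earlier in \cite{WX}.

\section{Analytic Results for the Risk}\label{sec:risk}

The risk is $R=\E_{\xnew}(\ynew-\hat y)^2$, a function of $(\X,\ep)$. Its mean splits as $\E R=B+V_{\X}+V_{\ep}+V_{\X,\ep}$, where
\begin{align*}
B&=\E_{\xnew}(\ynew-\E_{\X,\ep}\hat y)^2, & V_{\X}&=\E_{\xnew}\Var_{\X}\E_{\ep}\hat y,\\
V_{\ep}&=\E_{\xnew}\Var_{\ep}\E_{\X}\hat y, & V_{\X,\ep}&=\E_{\xnew}\Var_{\X,\ep}\hat y-V_{\X}-V_{\ep}.
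\end{align*}

\begin{assumption}\label{assum}
The eigenvalues of $\Gam$ and the nonzero eigenvalues of $\Sig$ lie in $[M^{-1},M]$ for a fixed $M>1$. We put $h=\rank(\Sig)$.
\end{assumption}

\begin{definition}[Self-consistent equation]
Write $\Gam^{-1/2}\Sig\Gam^{-1/2}=\W\T\W^\top$, where $\W\in\R^{p\times h}$ has orthonormal columns and $\T=\diag(t_1,\dots,t_h)$ is positive definite. Let $\tht=\W^\top\Gam^{1/2}\st$. For $n<h$, let $b_0>0$ be the unique solution of
\begin{equation}\label{fp}
\sum_{i=1}^h x_i=h-n,\qquad x_i:=\frac1{1+t_ib_0},
\end{equation}
and set
\[
\mathcal V=\frac{\sum_i(1-x_i)^2}{\sum_i x_i(1-x_i)},\qquad
\mathfrak B=\sum_i t_ix_i^2\theta_i^2,\qquad
\mathfrak R=\mathfrak B+\mathcal V\mathfrak B+\sigma^2\mathcal V.
\]
For $n>h$, set $\mathcal U=\sigma^2h/(n-h)$.
\end{definition}

Since $1-x_i=t_ib_0x_i$, these are the quantities of \cite[Definition 3.2]{LSA}.

\begin{theorem}\label{thm:risk}
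Under Assumption~\ref{assum}, for every $D>0$ there are constants $C=C(M)$ and $C_D=C_D(M,D)$ for which the following hold.
\begin{itemize}
\item[(i)] \textbf{Sample-deficient regime.} Suppose $1+M^{-1}<h/n<M$. With probability at least $1-C_Dn^{-D}$,
\[
|R-\mathfrak R|\le C_D\sqrt{\frac{\log n}{n}}\,\bigl(\norm{\st}^2+\sigma^2\bigr).
\]
Moreover $V_{\ep}=0$, and
\[
|B-\mathfrak B|,\ |V_{\X}-\mathcal V\mathfrak B|\le\frac{C\norm{\st}^2}{n},\qquad
|V_{\X,\ep}-\sigma^2\mathcal V|\le\frac{C\sigma^2}{n}.
\]
\item[(ii)] \textbf{Sample-rich regime.} Suppose $M^{-1}<h/n<1-M^{-1}$. With probability at least $1-C_Dn^{-D}$,
\[
|R-\mathcal U|\le C_D\sqrt{\frac{\log n}{n}}\,\sigma^2.
\]
Moreover $B=V_{\X}=V_{\ep}=0$ and $|V_{\X,\ep}-\mathcal U|\le C\sigma^2/n$.
\end{itemize}
The two bounds on $V_{\X,\ep}$ assume $|h-n|\ge2$, which is automatic for $n\ge M$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
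In \cite[Theorem 3.3]{LSA} every rate is $n^{-1/7}$, and $\sigma$ does not appear in the errors. Those inequalities follow from Theorem~\ref{thm:risk} when $\sigma$ is bounded and, for the bound on $R$ in (i), when $\sigma/\norm{\st}$ is bounded. Some such convention is necessary. At $\st=\bm0$ the risk is $\sigma^2$ times a continuous random variable, so it cannot equal $\mathfrak R$ with high probability unless $\sigma=0$.

The condition $|h-n|\ge2$ is also necessary. For $\T=\I$ and $\sigma>0$, equations \eqref{decomp} and \eqref{frob} below give $V_{\X,\ep}=\sigma^2\min(n,h)/(|h-n|-1)$, which is infinite when $|h-n|=1$. The same formula shows that the rate $n^{-1}$ for $V_{\X,\ep}$ is optimal.
\end{remark}

\section{Structure of the Optimal Representation}\label{sec:opt}

Let $n<h$ and $\st=\mathbf B^\star\bm\alpha^\star$, where $\bm\alpha^\star\in\R^q$ is centered with covariance $q^{-1}\Sig_{\alpha}$. In the aligned case, $\Sig=\sum_{i\le h}\eta_i\ubf_i\ubf_i^\top$ and $\Gam=\sum_{i\le p}r_i\ubf_i\ubf_i^\top$ for one orthonormal basis $(\ubf_i)$. Then $t_i=\eta_i/r_i$ and
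\[
\Bavg:=\E_{\bm\alpha^\star}\mathfrak B=\frac1q\sum_{i\le h}\varphi_ix_i^2,\qquad
\varphi_i:=\eta_i\,\ubf_i^\top\mathbf B^\star\Sig_\alpha{\mathbf B^\star}^\top\ubf_i .
\]
Order the indices so that $\varphi_1\ge\dots\ge\varphi_h$, and let $h_1$ be the number of positive $\varphi_i$. We optimize over the weights $r_i>0$, reading the values $0$ and $\infty$ as limits. Weights with $i>h$ affect neither $\mathcal V$ nor $\Bavg$.

\begin{theorem}[{\cite[Theorem 5.1]{LSA}}]\label{thm:opt}
Fix any $c>0$. The minimum of $\mathcal V$ is $n/(h-n)$, attained at $r_i=c\eta_i$ for $i\le h$. For $\Bavg$ there are two regimes.
\begin{itemize}
\item[(i)] \textbf{Soft selection.} Let $h_1>n$. There is a unique $h_0\in\{n+1,\dots,h_1\}$ such that, for $n<k\le h_1$, we have $k\le h_0$ exactly when $\sum_{i\le k}\varphi_k/\varphi_i\ge k-n$. Put $\mu=(h_0-n)/\sum_{i\le h_0}\varphi_i^{-1}$. The weights $r_i=c\eta_i(\varphi_i/\mu-1)^{-1}$ for $i\le h_0$ and $r_i=\infty$ for $h_0<i\le h$ are optimal, and give
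\[
\Bavg=\frac1q\Bigl((h_0-n)\mu+\sum_{h_0<i\le h_1}\varphi_i\Bigr).
\]
\item[(ii)] \textbf{Hard selection.} Let $h_1\le n$. Any finite $r_i\ge0$ for $i\le h_1$, with $r_i=\infty$ for $h_1<i\le h$, give the optimal value $\Bavg=0$.
\end{itemize}
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

We first pass to diagonal covariance and show that the risk concentrates. Deleting one feature then gives $\E\Q$ and $\E[\Q\T\Q]$ in terms of two scalars $b$ and $v$, which \eqref{traces} identifies with $b_0$ and $\mathcal V$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $M$.

\subsection{Proof of Theorem~\ref{thm:risk}}

\subsubsection{Reduction to Diagonal Covariance}
The $t_i$ are the nonzero eigenvalues of $\Sig^{1/2}\Gam^{-1}\Sig^{1/2}$, which lies between $M^{-1}\Sig$ and $M\Sig$. With $K=2M^2$, both regimes therefore satisfy
\begin{equation}\label{standing}
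K^{-1}\le t_i\le K,\qquad h\le Kn,\qquad m:=|h-n|\ge n/K.
\end{equation}
Also $\norm{\tht}^2\le M\norm{\st}^2$.

Put $\A=\X\Gam^{-1/2}\W$. We can write $\A=\Z\T^{1/2}$ and $\ep=\sigma\gbf$, where $\Z\in\R^{n\times h}$ and $\gbf\in\R^n$ have independent $N(0,1)$ entries. Almost surely $\A$ has full rank and $\X\Gam^{-1/2}=\A\W^\top$. Hence $\ybf=\A\tht+\sigma\gbf$ and $\hat{\bm\beta}=\Gam^{-1/2}\W\A^+\ybf$. With $\abf_{\mathrm{new}}=\W^\top\Gam^{-1/2}\xnew\sim N(\bm0,\T)$, this gives
\[
\hat y-\ynew=\abf_{\mathrm{new}}^\top\del,\qquad \del:=\sigma\A^+\gbf-\Q\tht,\qquad \Q:=\I-\A^+\A.
\]
The matrix $\A^+$ is odd in $\A$, and it is integrable by Lemma~\ref{lem:inverse} below, so $\E\A^+=\bm0$. Thus $\E_{\X}\del=-(\E\Q)\tht$ and $\E_{\ep}\del=-\Q\tht$. It follows that $R=\norm{\del}_{\T}^2$, $V_{\ep}=0$, and
\begin{equation}\label{decomp}
B=\norm{(\E\Q)\tht}_{\T}^2,\qquad B+V_{\X}=\tht^\top\E[\Q\T\Q]\tht,\qquad V_{\X,\ep}=\sigma^2v.
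\end{equation}
Here $v$ is the second of the two scalars
\[
b:=\E\norm{\A^+\gbf}^2,\qquad v:=\E\norm{\A^+\gbf}_{\T}^2 .
\]

\subsubsection{Preliminary Bounds}

\begin{lemma}\label{lem:inverse}
Assume \eqref{standing}. Then $\rho:=\op{\A^+}$ is integrable, and $\norm{\rho}_{L^k}\le Cn^{-1/2}$ for $1\le k\le2\lfloor m/2\rfloor$. In particular $b,v\le Kn\,\E\rho^2\le C$ when $m\ge2$.
\end{lemma}

\begin{proof}
Since $\rho\le\sqrt K\op{\Z^+}$, it suffices to bound $\Z^+$, and by transposing $\Z$ we may take $n<h$. The vector $\Z^+\ebf_1$ is the shortest one that is orthogonal to rows $2,\dots,n$ and has inner product $1$ with the first row. Its length is the reciprocal of the distance from the first row to the span of the others. By rotation invariance, $\norm{\Z^+\obf}^{-2}\sim\chi^2_{m+1}$ for every fixed unit vector $\obf$. Summing over columns shows that $\E\op{\Z^+}<\infty$ and
\begin{equation}\label{frob}
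\E\norm{\Z^+}_F^2=\frac{\min(n,h)}{m-1}.
\end{equation}

Now let $m\ge2$ and $\ell=\lfloor m/2\rfloor\ge m/3$. We have $\norm{\Z^+\gbf}\ge\op{\Z^+}|\xi|$, where $\xi$ is the component of $\gbf$ along a top right singular vector of $\Z^+$. Given $\Z$, this $\xi$ is standard normal, and $\E\xi^{2\ell}\ge\ell!$. Conditioning first on $\Z$ and then on $\gbf$, we get
\[
\ell!\;\E\op{\Z^+}^{2\ell}\le\E\norm{\Z^+\gbf}^{2\ell}
=\frac{n(n+2)\cdots(n+2\ell-2)}{(m-1)(m-3)\cdots(m+1-2\ell)}\le\frac{h^\ell}{\ell!}.
\]
As $\ell!\ge(\ell/e)^\ell$, the $L^{2\ell}$ norm of $\op{\Z^+}$ is at most $3e\sqrt{\max(n,h)}/m$. By \eqref{standing} this is $O(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume \eqref{standing}. Let $\tht\in\R^h$, $\sigma\ge0$, $\N\in\{\I,\T\}$ and $F=\norm{\sigma\A^+\gbf-\Q\tht}_{\N}^2$. For every integer $1\le k\le(m-1)/3$,
\[
\norm{F-\E F}_{L^k}\le C\sqrt{k/n}\,\bigl(\norm{\tht}^2+\sigma^2\bigr).
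\]
\end{lemma}

\begin{proof}
For $n<h$, differentiating $\A^+=\A^\top(\A\A^\top)^{-1}$ gives
\[
d\A^+=\Q(d\A)^\top(\A\A^\top)^{-1}-\A^+(d\A)\A^+,\qquad
d\Q=-\A^+(d\A)\Q-\bigl(\A^+(d\A)\Q\bigr)^\top .
\]
So $\op{d\A^+}\le2\rho^2\op{d\A}$ and $\op{d\Q}\le2\rho\op{d\A}$. Both bounds also hold for $n>h$, the first by transposition and the second because $\Q=\bm0$.

Put $\kappa=\norm{\tht}+\sigma+\sigma\rho\norm{\gbf}$. Then $\norm{\del}\le\kappa$, and the derivative of $\del$ in $\G=(\Z,\gbf)$ has operator norm at most $C\rho\kappa$. Hence
\[
L:=\norm{\nabla F(\G)}\le C\rho\kappa^2\le C\bigl(\norm{\tht}^2+\sigma^2\bigr)\bigl(\rho+\rho^3\norm{\gbf}^2\bigr).
\]
Here $\rho$ and $\gbf$ are independent and $\E\norm{\gbf}^{2k}\le(n+2k)^k\le(Cn)^k$. Lemma~\ref{lem:inverse} gives $\norm{L}_{L^k}\le Cn^{-1/2}(\norm{\tht}^2+\sigma^2)$.

Let $\G'$ be an independent copy of $\G$, and put $f(\phi)=F(\G\cos\phi+\G'\sin\phi)$. For each $\phi$, the point on this path and its velocity are independent standard Gaussian vectors. Therefore $\norm{f'(\phi)}_{L^k}\le\sqrt k\,\norm{L}_{L^k}$. In particular $f'$ is almost surely integrable on $[0,\pi/2]$. Since $F$ is a rational function where $\Z$ has full rank, the only possible singularities of $f$ are removable ones and poles, and integrability of $f'$ excludes poles. So $F(\G')-F(\G)=\int_0^{\pi/2}f'(\phi)\,d\phi$. By the inequalities of Jensen and Minkowski,
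\[
\norm{F-\E F}_{L^k}\le\norm{F(\G')-F(\G)}_{L^k}\le\tfrac\pi2\sqrt k\,\norm{L}_{L^k}.\qedhere
\]
\end{proof}

\subsubsection{Deleting One Feature}

\begin{lemma}\label{lem:delete}
In the sample-deficient regime with $n\ge8M$, the matrices $\E\Q$ and $\E[\Q\T\Q]$ are diagonal, and
\[
\E\Q_{ii}=\frac1{1+t_ib}+O(n^{-1}),\qquad
\E(\Q\T\Q)_{ii}=\frac{t_i(1+v)}{(1+t_ib)^2}+O(n^{-1}).
\]
\end{lemma}

\begin{proof}
Negating column $i$ preserves the law of $\A$ and negates the $(i,j)$ entries of $\Q$ and $\Q\T\Q$ for $j\ne i$. Both means are therefore diagonal.

Let $\abf_i$ be column $i$ of $\A$, and let $\A_{-i}$ be $\A$ with that column set to zero. Almost surely $\A_{-i}$ has rank $n$. For $\obf\in\R^n$, the vector $\A^+\obf$ is the shortest solution of $\A\mathbf z=\obf$, and $\A_{-i}^+\obf$ is the shortest solution with $z_i=0$.

Put $\zet=\A_{-i}^+\abf_i$. Then $\ebf_i-\zet$ is the shortest vector in $\ker\A$ whose $i$th coordinate is $1$. On $\ker\A$ that coordinate is the inner product with $\Q\ebf_i$, so the shortest vector is also $\Q\ebf_i/\norm{\Q\ebf_i}^2$. Hence $\Q\ebf_i=(\ebf_i-\zet)/(1+\norm{\zet}^2)$, and
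\begin{equation}\label{exact}
\Q_{ii}=\frac1{1+s},\qquad(\Q\T\Q)_{ii}=\frac{t_i+s'}{(1+s)^2},\qquad
s:=\norm{\zet}^2,\quad s':=\norm{\zet}_{\T}^2 .
\end{equation}

The column $\abf_i\sim N(\bm0,t_i\I_n)$ is independent of $\A_{-i}$, so $\zet$ interpolates pure noise using the other $h-1$ features. Thus $s$ and $s'$ are instances of $F$ in Lemma~\ref{lem:conc}, with $\tht=\bm0$ and $\sigma^2=t_i$. Since $n\ge8M$, this smaller design satisfies \eqref{standing} and admits $k=2$. So $s$ and $s'$ have variance $O(n^{-1})$.

To find their means, note that $\A_{-i}^+\obf=\A^+\obf$ whenever $(\A^+\obf)_i=0$. This is one linear condition on $\obf$. Compute Frobenius norms in an orthonormal basis of $\R^n$ in which all but one vector satisfy it. For $\N\in\{\I,\T\}$ we obtain
\[
\Bigl|\,\norm{\N^{1/2}\A_{-i}^+}_F^2-\norm{\N^{1/2}\A^+}_F^2\Bigr|\le K\bigl(\op{\A_{-i}^+}^2+\op{\A^+}^2\bigr).
\]
The right side has mean $O(n^{-1})$ by Lemma~\ref{lem:inverse}. Consequently $\E s=t_ib+O(n^{-1})$ and $\E s'=t_iv+O(n^{-1})$.

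The two functions of $(s,s')$ in \eqref{exact} have bounded first and second derivatives on the convex cone $\{0\le s'\le Ks\}$. This cone contains the random point $(s,s')$ and the point $(t_ib,t_iv)$. Expand about the latter. The linear term and the quadratic remainder both have mean $O(n^{-1})$, which proves the lemma.
\end{proof}

\subsubsection{Characterization of the Risk and Its Components}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\textbf{Sample-deficient regime.} Equation \eqref{fp} gives $b_0\le Kn/(h-n)\le K^2$. So the $x_i$ are bounded below by a positive constant, and $\mathcal V\le Kb_0\le C$. If $n<8M$, the bounds on the components hold because $B,V_{\X},\mathfrak B\le K\norm{\tht}^2$ and, for $m\ge2$, $v\le C$. Assume $n\ge8M$.

Take expectations in $\Tr\Q=h-n=\sum_ix_i$. By Lemma~\ref{lem:delete},
\[
O(1)=\sum_i\Bigl(\frac1{1+t_ib}-x_i\Bigr)=(b_0-b)\sum_i\frac{t_ix_i}{1+t_ib}.
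\]
The last sum is at least $n/C$, so $b=b_0+O(n^{-1})$. Lemma~\ref{lem:delete} now reads
\begin{equation}\label{moments}
\E\Q=\diag(x_i)+O(n^{-1}),\qquad \E[\Q\T\Q]=(1+v)\diag(t_ix_i^2)+O(n^{-1}).
\end{equation}
The errors are diagonal matrices, so these estimates hold in operator norm.

Next take expectations in $\Tr(\Q\T\Q)=\Tr(\T\Q)$, which holds because $\Q^2=\Q$. This gives $(1+v)\sum_it_ix_i^2=\sum_it_ix_i+O(1)$. Since $\sum_it_ix_i^2\ge n/C$ and $b_0t_ix_i=1-x_i$,
\[
v=\frac{\sum_it_ix_i(1-x_i)}{\sum_it_ix_i^2}+O(n^{-1})=\mathcal V+O(n^{-1}).
\]
Substituting this and \eqref{moments} into \eqref{decomp} gives the bounds on $B$, $V_{\X}$ and $V_{\X,\ep}$.

\textbf{Sample-rich regime.} Here $\Q=\bm0$ and $\T^{1/2}\A^+=\Z^+$. So $B=V_{\X}=0$, and $R$ does not depend on $\tht$, which we may set to zero. For $m\ge2$, \eqref{frob} gives $V_{\X,\ep}=\sigma^2h/(n-h-1)=\mathcal U+O(\sigma^2/n)$.

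\textbf{The risk.} Summing the components shows that $\E R$ is within $C(\norm{\tht}^2+\sigma^2)/n$ of $\mathfrak R$ in (i), and of $\mathcal U$ in (ii), once $n\ge M$. For $n\ge n_0(M,D)$, Lemma~\ref{lem:conc} applies to $F=R$ with $k=\lceil D\log n\rceil$. By Markov's inequality,
\[
\mathbb P\Bigl(|R-\E R|>eC\sqrt{k/n}\,\bigl(\norm{\tht}^2+\sigma^2\bigr)\Bigr)\le e^{-k}\le n^{-D}.
\]
For $n<n_0$ the probability statements are trivial if we take $C_D\ge n_0^D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
By \eqref{fp}, every choice of weights gives $x_i\in[0,1]$ with $\sum_{i\le h}(1-x_i)=n$.

\textbf{Variance.} We have $\mathcal V=J/(n-J)$ with $J=\sum_i(1-x_i)^2$. By Cauchy--Schwarz $J\ge n^2/h$, with equality when the $t_i$ are all equal. This proves the first claim.

\textbf{Soft selection.} The function $\Phi(\tau)=\sum_{i\le h_1}(1-\tau/\varphi_i)_+$ decreases continuously and strictly from $h_1$ to $0$ on $[0,\varphi_1]$. Define $\mu>0$ by $\Phi(\mu)=n$, and let $h_0=\#\{i:\varphi_i\ge\mu\}$. The equation $\Phi(\mu)=n$ says that $\mu\sum_{i\le h_0}\varphi_i^{-1}=h_0-n$. So $h_0>n$ and $\mu$ has the stated value. For $k\le h_1$,
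\[
k\le h_0\iff\Phi(\varphi_k)\le n\iff\sum_{i\le k}\varphi_k/\varphi_i\ge k-n,
\]
which is the stated property and determines $h_0$ uniquely.

Put $x_i^*=\mu/\varphi_i$ for $i\le h_0$ and $x_i^*=1$ otherwise, so that $\sum_i(1-x_i^*)=n$. For every $x_i\in[0,1]$,
\[
\varphi_ix_i^2-\varphi_i(x_i^*)^2\ge2\varphi_ix_i^*(x_i-x_i^*)\ge2\mu(x_i-x_i^*).
\]
The second step is an equality for $i\le h_0$, and for $i>h_0$ it uses $\varphi_i<\mu$ and $x_i\le1$. The right side sums to zero over $i$. Hence $\Bavg\ge q^{-1}\sum_i\varphi_i(x_i^*)^2$, which is the stated value.

The stated weights give $t_i=(1/x_i^*-1)/c$, so \eqref{fp} holds with $b_0=c$ and $x_i=x_i^*$. Some of these $t_i$ are positive, so the sum in \eqref{fp} is strictly decreasing in $b_0$ and its root is continuous in $(t_i)$ at this point. This justifies taking the infinite weights as limits.

\textbf{Hard selection.} Let $i\le h_1\le n$. We have $x_i\le1/(t_ib_0)$, and also
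\[
x_i\le\sum_{j\le h_1}x_j=h_1-n+\sum_{h_1<j\le h}(1-x_j)\le b_0\sum_{h_1<j\le h}t_j .
\]
Multiplying the two bounds gives $x_i^2\le\sum_{h_1<j\le h}t_j/t_i$. This tends to zero when $r_i$ stays bounded and $r_j\to\infty$ for $h_1<j\le h$. Therefore $\Bavg\to0$.
\end{proof}

\section{Discussion and Future Directions}
The proof explains why one factor $\mathcal V$ multiplies both the bias $\mathfrak B$ and the noise level $\sigma^2$. Each feature is label noise for the others, so the number $v$ that measures the amplification of label noise also appears in $\E[\Q\T\Q]$.

We used Gaussianity to obtain independent, symmetric columns after the change of coordinates, and to prove the two preliminary bounds. Those bounds also use the assumption that the $t_i$ are comparable. It would be interesting to know whether an equally short argument gives relative error bounds for decaying spectra, as in \cite{CM}.

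\end{document}
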